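# Second order mean squared error and joint bandwidth selection for kernel estimators of multivariate receiver operating characteristic curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We expand, through order $n^{-4/3}$, the mean integrated squared error of Duong's two-stage kernel estimators of the true positive rate, the false positive rate and the receiver operating characteristic (ROC) curve, in every dimension $d\ge2$. We assume continuously differentiable densities with mild decay, a positive reference density, comparable sample sizes, and symmetric kernels under tail conditions. The smoothing scales are at most $1/\log n$, and the error is measured on a compact subinterval of $(0,1)$. The expansion corrects the published formula at first order. It also shows that the bandwidth matrix reduces no variance at order $n^{-4/3}$ and can help only by cancelling bias. Under a non-degeneracy condition we find jointly optimal bandwidths, and construct a data-based selector whose risk equals the optimal risk up to $o(n^{-4/3})$.

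*AMS subject classifications:* primary 62G05; secondary 62G20.

*Keywords:* Bahadur representation; Bandwidth matrix; Kendall distribution; Pseudo-observations; ROC curve.

## 1. Introduction

Comparing two populations through several diagnostic variables requires a rule for ranking vectors. Let $\boldsymbol X_1,\boldsymbol X_2\in\mathbb R^d$ have laws $P_1,P_2$ and densities $f_1,f_2$. Duong (2016) ranks by the survival function $S(\boldsymbol x)=\mathbb P(\boldsymbol X_1>\boldsymbol x)$, where the inequality is componentwise. The false and true positive rates and the ROC curve are then

$$F_j(z)=\mathbb P(S(\boldsymbol X_j)\le z),\quad j=1,2,\qquad R=F_2\circ F_1^{-1}.$$

Given samples of sizes $n_1,n_2$, with $n=n_1+n_2$, he estimates $S$ with a bandwidth matrix $\mathbf H$. He then smooths the transformed observations with a scalar bandwidth $h$.

The main result of that paper, its Theorem 5, writes the mean integrated squared error (MISE) of the estimated true positive rate as a univariate MISE depending on $h$, plus

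$$\int_{\mathbb R^d}\operatorname{MSE}[\hat F_{\boldsymbol X_1}(\boldsymbol x;\mathbf H)]\,f_2(\boldsymbol x)^2/f_1(\boldsymbol x)\,d\boldsymbol x, \tag{1}$$

where $\hat F_{\boldsymbol X_1}$ is the kernel estimator of the distribution function of $\boldsymbol X_1$. This suggests choosing $\mathbf H$ first and $h$ afterwards. Theorem 6 there bounds the loss from doing so by $O(n_1^{-4/3}+n_2^{-4/3})$. That is also the order of the entire benefit of smoothing, so the bound does not decide whether smoothing helps.

For univariate data, second order expansions go back to Azzalini (1981) for distribution functions, and to Lloyd (1998), Lloyd and Yong (1999) and Hall and Hyndman (2003) for ROC curves. Smoothed multivariate distribution functions are analysed by Liu and Yang (2008) and Lyu, Ouimet, and Feng (2026). For $d\ge2$, the closest work on the transformed observations concerns $F_1$, which is the Kendall distribution of $-\boldsymbol X_1$. Weak limits of its unsmoothed estimator, and of more general processes of pseudo-observations, are given by Genest and Rivest (1993), Barbe, Genest, Ghoudi, and Rémillard (1996), Ghoudi and Rémillard (1998) and van der Vaart and Wellner (2007). These are first order results, and do not distinguish between bandwidths of the usual size. Apart from Duong's, we know of no second order risk expansion in this setting.

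We obtain such an expansion for both rates and for $R$ itself, on interior ranges and under conditions (A1)–(A4) below. Its leading constant differs from that of Eq. (1), and its second order term does not separate into functions of $\mathbf H$ and $h$. Under a further non-degeneracy condition we solve the joint optimisation problem and attain its value with a data-based selector.

Section 2 gives a linear representation of the estimated rates. Section 3 contains the main expansion and the bandwidth selection results. Section 4 shows that Eq. (1) is incorrect for $d\ge2$, and that sequential selection can be worse than no smoothing. A discussion follows, and the proofs of the theorems are in the Appendix.

## 2. Survival functions and transformed distribution functions

Let $\boldsymbol X_{j,1},\dots,\boldsymbol X_{j,n_j}$ be a random sample from $P_j$, with empirical measure $\hat P_j$. Let $\boldsymbol W\in\mathbb R^d$ and $U\in\mathbb R$ be independent auxiliary variables whose densities are the kernels $K$ and $L$. Put

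$$k_{\boldsymbol x}(\boldsymbol y)=\mathbb P(\boldsymbol y>\boldsymbol x+\mathbf H^{1/2}\boldsymbol W),\qquad \mathcal L_h(t)=\mathbb P(hU\le t).$$

The estimators are

$$\hat S(\boldsymbol x)=\hat P_1k_{\boldsymbol x},\qquad \hat F_j(z)=n_j^{-1}\sum_{i=1}^{n_j}\mathcal L_h\big(z-\hat S(\boldsymbol X_{j,i})\big). \tag{2}$$

Singular $\mathbf H$ and $h=0$ are allowed, so the empirical estimators are included. The first sample enters $\hat F_1$ twice, and our analysis accounts for this dependence.

We use the following conditions.

**(A1)** $d\ge2$, the densities $f_1,f_2$ are continuously differentiable, $f_1>0$, and $f_j(\boldsymbol x)+\|\mathsf Df_j(\boldsymbol x)\|\le C(1+\|\boldsymbol x\|)^{-d}$.

**(A2)** $K,L$ are symmetric densities with $\mathbb E\boldsymbol W\boldsymbol W^T=\mathbf I_d$, $\mathbb EU^2=1$, and $\mathbb E\exp(cU^2)<\infty$ for some $c>0$.

**(A3)** The two samples are independent, and $n_j/n\to\lambda_j\in(0,1)$.

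**(A4)** The bandwidths are non-random, $\mathbf H\succeq0$, $h\ge0$, and $b=(h^2+\operatorname{tr}\mathbf H)^{1/2}\le1/\log n$.

Finite mixtures of non-singular normal or $t$ densities satisfy (A1), and normal kernels satisfy (A2).

Our constants are integrals over level sets of $S$. For $\boldsymbol u\in\mathbb R^{d-1}\times\{0\}$ and $0<z<1$, let $\boldsymbol x(\boldsymbol u,z)$ be the unique point of the line $\boldsymbol u+\mathbb R\mathbf 1$ at which $S=z$. Here $\mathbf 1$ is the vector of ones. With $\sigma=-\mathbf 1^T\mathsf DS$, define a measure $\mu_{j,z}$ by

$$\int\chi\,d\mu_{j,z}=\int(\chi f_j/\sigma)(\boldsymbol x(\boldsymbol u,z))\,d\boldsymbol u.$$

Its total mass is the density $g_j(z)=F_j'(z)$. It is $g_j(z)$ times the conditional law of $\boldsymbol X_j$ given $S(\boldsymbol X_j)=z$.

Write $r_n\lesssim s_n$ if $r_n\le C(\log n)^Cs_n$ for a constant $C$. A *linear statistic* is a variable $\Lambda=\sum_j(\hat P_j-P_j)\chi_j$, where the functions $\chi_j$ are non-random and bounded uniformly in $n$. A uniformly bounded variable $\rho$ is *negligible* if, for every linear statistic $\Lambda$,

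$$\|\rho\|_2\lesssim n^{-3/4},\qquad |\mathbb E\rho|+n^{1/2}|\mathbb E(\rho\Lambda)|\lesssim n^{-7/8}. \tag{3}$$

**Theorem 1.** *Under (A1)–(A4), uniformly for $z$ in a compact subset of $(0,1)$,*

$$\hat F_j(z)=F_j^*(z)+\Lambda_j(z)+\rho_j(z),\qquad j=1,2,$$

*where $F_j^*=F_j+O(b^2)$ is non-random, $\Lambda_j$ is a linear statistic and $\rho_j$ is negligible.*

The first bound in Eq. (3) has the order familiar from sample quantiles (Bahadur, 1966; Duttweiler, 1973). On its own it would leave an error of order $n^{-5/4}$ in the risk, which exceeds the effect of smoothing. The second bound reduces this error to $n^{-11/8}$, up to logarithms.

## 3. Receiver operating characteristic curves

Let $\hat R(p)=\hat F_2(\hat F_1^{-1}(p))$, where $\hat F_1^{-1}(p)=\inf\{z:\hat F_1(z)\ge p\}$. We treat three targets $\Psi(p)$ together. Each has a level $z$ and coefficients $c_1,c_2$:

| Target $\Psi$ | $z$ | $c_1$ | $c_2$ |
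|---|---|---|---|
| False positive rate $F_1$ | $p$ | $1$ | $0$ |
| True positive rate $F_2$ | $p$ | $0$ | $1$ |
| ROC curve $R$ | $F_1^{-1}(p)$ | $-g_2(z)/g_1(z)$ | $1$ |

In the formulas below, $F_j,g_j,g_j'$ are evaluated at $z$. Let $\mu=c_1\mu_{1,z}+c_2\mu_{2,z}$, let $\vee$ denote the componentwise maximum, and set

$$\gamma=c_1g_1+c_2g_2,\qquad \alpha=c_1g_1'+c_2g_2',\qquad \mathbf B=\int\mathsf D^2S\,d\mu,$$

$$\Gamma=\iint\{S(\boldsymbol x\vee\boldsymbol x')-z^2\}\,d\mu(\boldsymbol x)\,d\mu(\boldsymbol x').$$

Put $\kappa=\frac12\mathbb E|U-U'|$, where $U'$ is an independent copy of $U$. Fix a finite measure $\nu$ on a compact interval $I\subset(0,1)$, and define

$$\operatorname{MISE}(\mathbf H,h)=\mathbb E\int\{\hat\Psi(p;\mathbf H,h)-\Psi(p)\}^2\,d\nu(p).$$

A point mass $\nu$ gives the pointwise mean squared error. Our main result is the following.

**Theorem 2.** *Under (A1)–(A3), for each of the three targets and uniformly over the bandwidths in (A4),*

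$$\begin{aligned}\operatorname{MISE}(\mathbf H,h)=V_n&-\kappa h\int\Big(\frac{c_1^2g_1}{n_1}+\frac{c_2^2g_2}{n_2}\Big)d\nu\\&+\frac14\int\{h^2\alpha-\operatorname{tr}(\mathbf H\mathbf B)\}^2d\nu+o(n^{-4/3}+b^4),\end{aligned} \tag{4}$$

*where*

$$V_n=\int\Big[\frac{c_1^2F_1(1-F_1)-2c_1\gamma z(1-F_1)+\Gamma}{n_1}+\frac{c_2^2F_2(1-F_2)}{n_2}\Big]d\nu.$$

*In particular, the empirical estimator has risk $V_n+o(n^{-4/3})$.*

For $F_1$, the integrand of $V_n$ is the known asymptotic variance of the empirical Kendall distribution (Barbe et al., 1996). For $R$ we have $\gamma=0$, and the integrand becomes

$$n_1^{-1}\{R'(p)^2p(1-p)+\Gamma\}+n_2^{-1}R(p)\{1-R(p)\}.$$

This is the univariate variance of Hsieh and Turnbull (1996), plus a cost $\Gamma/n_1\ge0$ for estimating the ranking.

Eq. (4) has no term of order $n^{-1}\|\mathbf H\|^{1/2}$, although the variance of $\hat S(\boldsymbol x)$ has one. That reduction comes from smoothing the jump of an indicator function. When $d\ge2$, averaging over a level set has already removed the jump.

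To optimise Eq. (4), write $(\mathbf H,h^2)=n^{-2/3}\theta$, where $\theta=(\mathbf A,v)$ lies in the cone $\Theta=\{\mathbf A\succeq0,\ v\ge0\}$. Then

$$\operatorname{MISE}(\mathbf H,h)=V_n+n^{-4/3}\{Q(\theta)+o(1+\|\theta\|^2)\}, \tag{5}$$

where $\|\theta\|^2=\operatorname{tr}\mathbf A^2+v^2$ and

$$Q(\theta)=\frac14\int\{v\alpha-\operatorname{tr}(\mathbf A\mathbf B)\}^2d\nu-C_0v^{1/2},\qquad C_0=\kappa\sum_{j=1}^2\lambda_j^{-1}\int c_j^2g_j\,d\nu.$$

The function $Q$ is convex. The next condition excludes complete cancellation of the leading bias.

**(A5)** No non-zero $(\mathbf A,v)\in\Theta$ satisfies $v\alpha=\operatorname{tr}(\mathbf A\mathbf B)$ $\nu$-almost everywhere.

**Theorem 3.** *Assume (A1)–(A3) and (A5). The minimum*

$$D_0=\min_{\mathbf A\succeq0}\int\{\alpha-\operatorname{tr}(\mathbf A\mathbf B)\}^2d\nu$$

*is positive and is attained at some $\mathbf A_0$. Moreover $C_0>0$, and the infimum over the bandwidths in (A4) satisfies*

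$$\inf\operatorname{MISE}(\mathbf H,h)=V_n-\tfrac34C_0^{4/3}D_0^{-1/3}n^{-4/3}+o(n^{-4/3}). \tag{6}$$

*This expansion is attained by $h=\{C_0/(nD_0)\}^{1/3}$ and $\mathbf H=h^2\mathbf A_0$. One may take $\mathbf A_0=0$ if and only if $\int\alpha\mathbf B\,d\nu$ is negative semidefinite.*

For a data-based selector, we estimate the bias coefficients by comparing smoothed and unsmoothed curves. With $a=n^{-1/24}$, define $\hat\alpha$ and the symmetric matrix $\hat{\mathbf B}$ by

$$\hat\alpha=2a^{-2}\{\hat\Psi(\cdot;0,a)-\hat\Psi(\cdot;0,0)\},\qquad \boldsymbol e^T\hat{\mathbf B}\boldsymbol e=-2a^{-2}\{\hat\Psi(\cdot;a^2\boldsymbol e\boldsymbol e^T,0)-\hat\Psi(\cdot;0,0)\},$$

where $\boldsymbol e$ runs over the sums $\boldsymbol e_k+\boldsymbol e_l$, $k\le l$, of coordinate vectors.

Define $\hat C_0$ from the formula for $C_0$ and the table, using the unsmoothed $\hat F_j$. Replace $\lambda_j$ by $n_j/n$, $F_1^{-1}$ by $\hat F_1^{-1}$, and $g_j(z)$ by $\{\hat F_j(z+a)-\hat F_j(z-a)\}/(2a)$. Set $\hat C_0=0$ if the result is undefined. These substitutions give a convex function $\hat Q$.

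Fix $M\in(0,\infty]$ and put $\ell=\log n$. The set

$$\Theta_n=\{\mathbf A\succeq\ell^{-1}\mathbf I_d,\ v\ge\ell^{-1},\ v+\operatorname{tr}\mathbf A\le M\}$$

is non-empty for large $n$. Our selector is

$$(\hat{\mathbf H},\hat h^2)=n^{-2/3}\hat\theta,\qquad \hat\theta=\operatorname*{argmin}_{\theta\in\Theta_n}\{\hat Q(\theta)+\ell^{-1}\|\theta\|^2\}. \tag{7}$$

**Theorem 4.** *Assume (A1)–(A3), and that either $M<\infty$ or (A5) holds. Then*

$$\mathbb E\int\{\hat\Psi(p;\hat{\mathbf H},\hat h)-\Psi(p)\}^2d\nu(p)=V_n+n^{-4/3}\Big\{\min_{\theta\in\Theta:\ v+\operatorname{tr}\mathbf A\le M}Q(\theta)+o(1)\Big\}.$$

*The minimum is negative whenever $C_0>0$. Under (A5) and with $M=\infty$, the risk has the optimal expansion in Eq. (6).*

The expectation includes the randomness of the bandwidths, which are computed from the same observations as the curve. Hence, when $C_0>0$, the data-based estimator has smaller risk than the empirical one for all large $n$.

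## 4. Examples

In both examples $d\ge2$ is arbitrary, $f_1$ is a normal density, $\Psi=F_2$, and $f_2$ is smooth with compact support. We take $\nu$ to be Lebesgue measure on an interval $I$ whose interior contains $S(\operatorname{supp}f_2)$. By (A2), (A4) and Eq. (A.4) in the Appendix, the error outside $I$ contributes $O(n^{-10})$. Theorem 2 therefore describes the unweighted MISE on $[0,1]$ used by Duong (2016). His smoothness condition on $F_2$ also holds.

### 4.1. The leading constant

Let $b=O(n^{-1/3})$, and take

$$f_2(\boldsymbol u+t\mathbf 1)=\delta^{1-d}\psi(\boldsymbol u/\delta)\chi(t),\qquad 0<\delta\le1,$$

where $\psi,\chi$ are smooth, compactly supported densities. The supports lie in one compact set, on which $\sigma\ge c>0$. Hence $g_2\le c^{-1}\sup\chi$. Since $\Gamma\le z(1-z)g_2^2$, the coefficient of $n_1^{-1}$ in $V_n$ is bounded uniformly in $\delta$.

The coefficient given by Eq. (1) is $\int F_{\boldsymbol X_1}(1-F_{\boldsymbol X_1})f_2^2/f_1$, which has exact order $\delta^{1-d}$. The same holds with $S$ in place of $F_{\boldsymbol X_1}$. The coefficients of $n_2^{-1}$ in the two formulas agree. So, for small fixed $\delta$, Theorem 5 of Duong (2016) fails at order $n^{-1}$.

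### 4.2. Sequential selection

We first construct $f_2$ satisfying (A5). If $0\ne\mathbf A\succeq0$, then $\operatorname{tr}(\mathbf A\mathsf D^2S)$ is not identically zero. Otherwise Liouville's theorem would make $S$ constant on every translate of the range of $\mathbf A$. This is impossible, since $S$ is positive and tends to zero at one end or the other of every line.

By compactness, there are finitely many points $\boldsymbol x_i$ such that

$$\max_i|\operatorname{tr}(\mathbf A\mathsf D^2S(\boldsymbol x_i))|\ge c\operatorname{tr}\mathbf A\qquad\text{for all }\mathbf A\succeq0.$$

After a small perturbation, their levels $S(\boldsymbol x_i)$ are distinct. Let $f_2$ be an equal mixture of smooth densities on small balls $O_i$ about these points, with $S(\bar O_i)$ contained in disjoint open intervals $I_i\subset I$. Then

$$\int_{I_i}\alpha\,dz=0,\qquad \int_{I_i}\mathbf B\,dz=\int_{O_i}\mathsf D^2S\,dP_2.$$

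For small enough balls, $v\alpha=\operatorname{tr}(\mathbf A\mathbf B)$ thus forces $\mathbf A=0$, and then $v=0$. This proves (A5).

The sequential bandwidths in Eqs. (7)–(8) of Duong (2016) have the form $\mathbf H=n_1^{-2/3}\mathbf A$ and $h=n_2^{-1/3}t$, where $\mathbf A\ne0$ and $t$ do not depend on the sample sizes. With $r=\lambda_1/\lambda_2$, Theorem 2 gives

$$n_1^{4/3}\{\operatorname{MISE}(\mathbf H,h)-\operatorname{MISE}(0,0)\}\to\frac14\int\{r^{2/3}t^2\alpha-\operatorname{tr}(\mathbf A\mathbf B)\}^2dz-\kappa tr^{4/3}.$$

By (A5), the limit is positive for small $r$. Sequential selection then loses to the empirical estimator at order $n^{-4/3}$, whereas the selector in Eq. (7) gains at that order.

## 5. Discussion

The two bandwidths have different roles when $d\ge2$. The scalar bandwidth reduces variance and introduces bias. The matrix should be chosen to cancel as much of that bias as possible, which is a least squares problem over the positive semidefinite cone.

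The restriction to interior ranges cannot simply be dropped. If $\boldsymbol X_1$ has independent coordinates, then $g_1(z)=\{\log(1/z)\}^{d-1}/(d-1)!$, and $g_1'$ is not square integrable near zero. Our optimality statements concern the estimators in Eq. (2) with fixed kernels, and do not cover the probit-transformed variant in Duong (2016). The pilot scale and penalty in Eq. (7) were chosen for the proof, and we make no claim about their finite sample performance.

## Appendix

Throughout, $n$ is large and $J$ is a fixed compact subinterval of $(0,1)$, enlarged when necessary. "With high probability" (w.h.p.) means with probability $1-O(n^{-10})$. The variables whose moments we bound are uniformly bounded, so such exceptional events do not affect those bounds. The symbol $\mathbb E_*$ integrates over the auxiliary variables with the data held fixed.

### A.1. Proofs for Section 2

Put $S_{\mathbf H}(\boldsymbol x)=\mathbb E_*S(\boldsymbol x+\mathbf H^{1/2}\boldsymbol W)$. Define $\sigma_{\mathbf H}$, $\boldsymbol x_{\mathbf H}(\boldsymbol u,s)$, $F_{j,\mathbf H}$ and $g_{j,\mathbf H}$ with $S_{\mathbf H}$ in place of $S$. Let

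$$w_{j,\mathbf H}(\boldsymbol u,s)=(f_j/\sigma_{\mathbf H})(\boldsymbol x_{\mathbf H}(\boldsymbol u,s)),\qquad w_j=w_{j,0},\qquad q(\boldsymbol u)=(1+\|\boldsymbol u\|)^{-d}.$$

The function $q$ is integrable over $\mathbb R^{d-1}$.

**Lemma 1.** *Assume (A1), (A2) and (A4). The functions $S$ and $S_{\mathbf H}$ have continuous, uniformly bounded derivatives up to order two, and $\sigma_{\mathbf H}\ge c>0$ on $\{S_{\mathbf H}\in J\}$. For $s\in J$ we have $g_{j,\mathbf H}=\int w_{j,\mathbf H}\,d\boldsymbol u$ and*

$$w_{j,\mathbf H}+|\partial_sw_{j,\mathbf H}|\le Cq,\qquad |w_{j,\mathbf H}-w_j|\le Cbq,\qquad \|\boldsymbol x_{\mathbf H}-\boldsymbol x\|\le Cb^2. \tag{A.1}$$

*For fixed $\boldsymbol u$, uniformly in $s\in J$,*

$$w_{j,\mathbf H}-w_j=o(b),\qquad \boldsymbol x_{\mathbf H}-\boldsymbol x=\Big\{\frac{\operatorname{tr}(\mathbf H\mathsf D^2S(\boldsymbol x))}{2\sigma(\boldsymbol x)}+o(b^2)\Big\}\mathbf 1. \tag{A.2}$$

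**Proof of Lemma 1.** The first and second partial derivatives of $S$ are, up to sign, integrals of $f_1$ or of its first derivatives over at most $d-1$ coordinates. By (A1) they are bounded and continuous. Likewise, the univariate and bivariate marginal densities of $P_1$ are bounded. Since $f_1>0$, the function $S$ is strictly decreasing in each coordinate.

There is an $r$ such that $S(\boldsymbol x)\in J$ implies $x_k\le r$ for all $k$, and $x_l\ge-r$ for some $l$. For this $l$,

$$-\partial_lS(\boldsymbol x)\ge\min_{[-r,r+1]^d}f_1>0. \tag{A.3}$$

Taylor's formula and (A2) give $|S_{\mathbf H}-S|\le Cb^2$ and $|\sigma_{\mathbf H}-\sigma|\le Cb$. By dominated convergence they also give, locally uniformly,

$$S_{\mathbf H}-S=\tfrac12\operatorname{tr}(\mathbf H\mathsf D^2S)+o(b^2),\qquad \sigma_{\mathbf H}-\sigma=o(b).$$

The assertions now follow by inverting $t\mapsto S_{\mathbf H}(\boldsymbol u+t\mathbf 1)$. Here we use that $(\boldsymbol u,t)\mapsto\boldsymbol u+t\mathbf 1$ has unit Jacobian, and that $\|\boldsymbol u+t\mathbf 1\|\ge c\|\boldsymbol u\|$. □

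In particular, $g_j$ is continuously differentiable, $g_{j,\mathbf H}$ is uniformly Lipschitz on $J$, and $g_{1,\mathbf H}\ge c>0$ on $J$.

We use the relative Vapnik–Chervonenkis inequality (Boucheron, Bousquet, & Lugosi, 2005, Section 5.1). It implies that w.h.p., simultaneously for all sets $A$ in a fixed VC class,

$$|(\hat P_1-P_1)(A)|\lesssim\{P_1(A)/n\}^{1/2}+n^{-1}.$$

Apply it to orthants and to differences of two orthants. For $\varepsilon=\hat S-S_{\mathbf H}$ we obtain w.h.p., for all $\boldsymbol x,\boldsymbol x'$,

$$|\varepsilon(\boldsymbol x)|\lesssim n^{-1/2},\qquad |\varepsilon(\boldsymbol x)-\varepsilon(\boldsymbol x')|\lesssim(\|\boldsymbol x-\boldsymbol x'\|/n)^{1/2}+n^{-1}. \tag{A.4}$$

This holds first for $\mathbf H=0$, and then for every $\mathbf H$ by averaging over $\boldsymbol W$.

A uniformly bounded variable $T$ is called *small* if $|T|\lesssim n^{-1/2}$ w.h.p. It is *regular* if, in addition, $\|T-\Lambda_0\|_2\lesssim n^{-3/4}$ for some linear statistic $\Lambda_0$. Linear statistics are small by Hoeffding's inequality. We use three elementary facts.

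- If $\|\rho\|_2\lesssim n^{-3/4}$ and $\mathbb E|\rho|\lesssim n^{-7/8}$, then $\rho$ is negligible.
- Negligibility with uniform constants is preserved by integration against non-random signed measures of bounded total variation.
- A bounded variable lying w.h.p. between two negligible variables is negligible. To see this, apply the first fact to its difference from the lower one.

The next lemma handles the repeated use of the data. Its first step is a replacement argument of the kind used for deleted estimates by Rogers and Wagner (1978). Its second is the dyadic argument of the Rademacher–Menshov inequality.

**Lemma 2.** *Assume (A3). Let $\hat m$ be a data-dependent real function on $\mathbb R^d$, and $m$ a non-random one. Suppose that, for a fixed $\delta_0>0$:*

*(i) replacing one observation changes $\hat m$ by at most $C/n$ in supremum norm;*

*(ii) $\|\hat m-m\|_\infty\lesssim n^{-1/2}$ w.h.p.;*

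*(iii) w.h.p., $P_j\{\hat m\in A\}\lesssim|A|+n^{-1}$ for all intervals $A\subset[-\delta_0,\delta_0]$.*

*Put $G(t)=(\hat P_j-P_j)(1\{\hat m\le t\}-1\{m\le0\})$. If $T$ is small, then $\|G(T)\|_2\lesssim n^{-3/4}$. If $T$ is regular, then $G(T)$ is negligible.*

**Proof of Lemma 2.** *Step 1: fixed arguments.* Write $Z_i=\boldsymbol X_{j,i}$. Consider $\zeta(m')=1\{m'\in A\}-\zeta_0$ in two cases:

- (a) $A\subset[-\delta_0/2,\delta_0/2]$ is an interval and $\zeta_0=0$;
- (b) $A=(-\infty,0]$ and $\zeta_0=1\{m\le0\}$.

Let $\eta_i(m')=\zeta(m')(Z_i)-P_j\zeta(m')$. Superscripts on $\hat m$ indicate observations that have been replaced by independent copies.

For $i\ne l$, let $N$ be the set where $\hat m^{il}$ lies within $2C/n$ of a finite endpoint of $A$. By (i), any two of $\eta_i(\hat m)$, $\eta_i(\hat m^i)$ and $\eta_i(\hat m^{il})$ differ by at most $1_N(Z_i)+P_j(N)$. The same holds with $i$ and $l$ interchanged.

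The set $N$ is independent of $(Z_i,Z_l)$. By (iii), the product of the two bounds has expectation $4\mathbb E\{P_j(N)^2\}\lesssim n^{-2}$, and the square of either has expectation $\lesssim n^{-1}$. Consequently

$$\Big\|(\hat P_j-P_j)\zeta(\hat m)-n_j^{-1}\sum_i\eta_i(\hat m^i)\Big\|_2\lesssim n^{-1}. \tag{A.5}$$

Both $\eta_i(\hat m^i)$ and $\eta_i(\hat m^{il})$ have mean zero given all variables other than $Z_i$, and the latter does not involve $Z_l$. Hence

$$\mathbb E\{\eta_i(\hat m^i)\eta_l(\hat m^l)\}=\mathbb E\big[\{\eta_i(\hat m^i)-\eta_i(\hat m^{il})\}\{\eta_l(\hat m^l)-\eta_l(\hat m^{il})\}\big],$$

which is $\lesssim n^{-2}$ in absolute value.

In case (a), $\mathbb E\eta_i(\hat m^i)^2\lesssim|A|+n^{-1}$. Thus

$$\mathbb E\{G(t)-G(t')\}^2\lesssim(|t-t'|+n^{-1})/n,\qquad |t|,|t'|\le\delta_0/2. \tag{A.6}$$

In case (b), $\zeta(\hat m^i)$ vanishes unless $|\hat m^i|\le\|\hat m^i-m\|_\infty$. By (ii) and (iii), the first two absolute moments of $\eta_i(\hat m^i)$ are $\lesssim n^{-1/2}$. Therefore $\|G(0)\|_2\lesssim n^{-3/4}$. For a linear statistic $\Lambda$, conditional centring also gives

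$$\mathbb E\eta_i(\hat m^i)=0,\qquad |\mathbb E\{\eta_i(\hat m^i)\Lambda\}|=n_j^{-1}|\mathbb E\{\eta_i(\hat m^i)\chi_j(Z_i)\}|\lesssim n^{-3/2}.$$

With Eq. (A.5), this shows that $G(0)$ is negligible.

*Step 2: a maximal inequality.* Let $\omega(\delta)=\sup_{|t|\le\delta}|G(t)-G(0)|$, where $n^{-1}\le\delta\le\delta_0/2$. Bisect $(-\delta,\delta]$ repeatedly until the cells have length between $1/n$ and $2/n$.

At each of the $O(\log n)$ levels, Eq. (A.6) shows that the sum of the squared increments has expectation $\lesssim\delta/n$. Every grid point is reached from zero with at most one increment per level. Within a finest cell $A$, monotonicity bounds the deviation from the left endpoint by the absolute increment over $A$ plus $P_j\{\hat m\in A\}$. The latter is $\lesssim n^{-1}$ w.h.p., for all cells at once. Hence

$$\|\omega(\delta)\|_2\lesssim(\delta/n)^{1/2}.$$

This proves the assertion for small $T$.

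*Step 3: regular arguments.* The function $\hat m-\Lambda_0$ satisfies (i)–(iii) with $\delta_0/2$ in place of $\delta_0$. Replacing $(\hat m,T)$ by $(\hat m-\Lambda_0,T-\Lambda_0)$ leaves $G(T)$ unchanged. We may therefore assume that $\|T\|_2\lesssim n^{-3/4}$.

Put $t_k=2^kn^{-3/4}$, and sum over those $k\ge0$ for which $t_k$ is below the high probability bound on $|T|$. The Cauchy–Schwarz and Chebyshev inequalities give

$$\begin{aligned}\mathbb E|G(T)-G(0)|&\le\mathbb E\omega(t_0)+\sum_k\|\omega(2t_k)\|_2\,\mathbb P(|T|>t_k)^{1/2}+O(n^{-10})\\&\lesssim n^{-7/8}\Big(1+\sum_k2^{-k/2}\Big).\end{aligned}$$

So $G(T)-G(0)$ is negligible, and Step 1 completes the proof. □

Now define

$$\tilde F_j(s)=\hat P_j\{\hat S\le s\},\qquad \varphi_{j,s}=\int k_{\boldsymbol x_{\mathbf H}(\boldsymbol u,s)}\,w_{j,\mathbf H}(\boldsymbol u,s)\,d\boldsymbol u,$$

$$\Lambda_{j,s}=(\hat P_j-P_j)1\{S_{\mathbf H}\le s\}-(\hat P_1-P_1)\varphi_{j,s}.$$

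**Lemma 3.** *Assume (A1)–(A4). Uniformly in $s\in J$, if $T$ is small then*

$$\tilde F_j(s+T)=F_{j,\mathbf H}(s)+g_{j,\mathbf H}(s)T+\Lambda_{j,s}+\rho,\qquad \|\rho\|_2\lesssim n^{-3/4}.$$

*If $T$ is regular, then $\rho$ is negligible.*

**Proof of Lemma 3.** Apply Lemma 2 to $\hat m=\hat S-s$ and $m=S_{\mathbf H}-s$. Conditions (i) and (ii) are immediate.

For (iii), take $\delta_0$ small, and suppose that $\hat m(\boldsymbol y)$ and $\hat m(\boldsymbol y+t\mathbf 1)$ both lie in $A$, with $t>0$. Lemma 1 and Eq. (A.4) give $t\lesssim|A|+(t/n)^{1/2}+n^{-1}$, so that $t\lesssim|A|+n^{-1}$. Integrating over the lines, with envelope $Cq$, proves (iii). Thus

$$\tilde F_j(s+T)=P_j\{\hat S\le s+T\}+(\hat P_j-P_j)1\{S_{\mathbf H}\le s\}+G(T),$$

and $G(T)$ has the required properties.

To expand the first term, fix $\boldsymbol u$ and put $\boldsymbol x=\boldsymbol x_{\mathbf H}(\boldsymbol u,s)$. Let $\tau$ be $\inf\{t:\hat S(\boldsymbol x+t\mathbf 1)\le s+T\}$, truncated to $[-1,1]$. By Lemma 1 and Eq. (A.4), w.h.p. $|\tau|\lesssim n^{-1/2}$ for all $\boldsymbol u$, and the jumps of $\hat S$ along each line are $\lesssim n^{-1}$. Taylor's formula gives

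$$\sigma_{\mathbf H}(\boldsymbol x)\tau=\varepsilon(\boldsymbol x)-T+E_{\boldsymbol u}+r_{\boldsymbol u},\qquad E_{\boldsymbol u}=\varepsilon(\boldsymbol x+\tau\mathbf 1)-\varepsilon(\boldsymbol x),$$

where $|r_{\boldsymbol u}|\lesssim n^{-1}$ and $|E_{\boldsymbol u}|\lesssim n^{-3/4}$ w.h.p. In particular, $\tau$ is regular whenever $T$ is.

For fixed $\boldsymbol W$, let $G_{\boldsymbol W}$ be the process of Lemma 2 for the first sample, with

$$\hat m(\boldsymbol y)=m(\boldsymbol y)=\min_k(\boldsymbol y-\boldsymbol x-\mathbf H^{1/2}\boldsymbol W)_k.$$

Under $P_1$ this variable has density at most $\sup\sigma$, so Lemma 2 applies with uniform constants. Since $E_{\boldsymbol u}=-\mathbb E_*G_{\boldsymbol W}(\tau)$, the variable $E_{\boldsymbol u}$ is negligible when $T$ is regular.

Finally, w.h.p.,

$$\begin{aligned}P_j\{\hat S\le s+T\}-F_{j,\mathbf H}(s)&=-\int\!\!\int_0^\tau f_j(\boldsymbol x+t\mathbf 1)\,dt\,d\boldsymbol u\\&=\int\{T-\varepsilon(\boldsymbol x)-E_{\boldsymbol u}\}w_{j,\mathbf H}\,d\boldsymbol u+r,\end{aligned}$$

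with $|r|\lesssim n^{-1}$. The result follows because $\int\varepsilon(\boldsymbol x)w_{j,\mathbf H}\,d\boldsymbol u=(\hat P_1-P_1)\varphi_{j,s}$. □

**Proof of Theorem 1.** We have $\hat F_j(z)=\mathbb E_*\tilde F_j(z-hU)$. By (A2), replacing $U$ by $U1\{|U|\le(\log n)^{3/4}\}$ changes this by $O(n^{-10})$. From now on $U$ denotes this truncated variable. It is symmetric, is dominated by the original variable and converges to it, and $h|U|\to0$ uniformly.

Define

$$F_j^*(z)=\mathbb E_*F_{j,\mathbf H}(z-hU),\qquad g_j^*=(F_j^*)',\qquad \Lambda_j(z)=\mathbb E_*\Lambda_{j,z-hU}.$$

Averaging Lemma 3 over $U$ gives

$$\hat F_j(z+T)=F_j^*(z)+g_j^*(z)T+\Lambda_j(z)+\rho, \tag{A.7}$$

where $\|\rho\|_2\lesssim n^{-3/4}$ for small $T$, and $\rho$ is negligible for regular $T$. Take $T=0$. Lemma 1 and the symmetry of $U$ give $F_j^*=F_j+O(b^2)$. □

We also record a uniform bound. The value $\tilde F_j(s)$ lies between the two values $\hat P_j\{S_{\mathbf H}\le s\pm\|\varepsilon\|_\infty\}$. The VC inequality for the nested sets $\{S_{\mathbf H}\le s\}$ therefore gives

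$$\sup_J|\hat F_j-F_j^*|\lesssim n^{-1/2}\quad\text{w.h.p.} \tag{A.8}$$

### A.2. Proofs for Section 3

**Proof of Theorem 2.** It suffices to treat an arbitrary sequence of bandwidths satisfying (A4), since this implies uniformity.

*Step 1: linear representation.* We claim that, uniformly in $p\in I$,

$$\hat\Psi(p)=\Psi^*(p)+\Lambda+\rho,\qquad \Lambda=c_1^*\Lambda_1(z^*)+c_2^*\Lambda_2(z^*), \tag{A.9}$$

with $\rho$ negligible. For $\Psi=F_j$ this is Theorem 1, with $z^*=z$, $(c_1^*,c_2^*)=(c_1,c_2)$ and $\Psi^*=F_j^*$.

For $\Psi=R$, let $z^*$ solve $F_1^*(z^*)=p$. Then $z^*=z+O(b^2)$. Let $T$ be $\hat F_1^{-1}(p)-z^*$, truncated to $[-1,1]$. It is small by Eq. (A.8), and w.h.p.

$$\hat F_1(z^*+T-n^{-1})<p\le\hat F_1(z^*+T).$$

Applying Eq. (A.7) at $T$ and at $T-n^{-1}$, with remainders $\rho'$ and $\rho''$, gives w.h.p.

$$-\rho'\le g_1^*(z^*)T+\Lambda_1(z^*)\le-\rho''+C/n.$$

The $L_2$ bounds on the remainders show that $T$ is regular. Therefore $\rho'$ and $\rho''$ are negligible, and so is the middle expression. Eq. (A.7) with $j=2$ now proves the claim, with

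$$\Psi^*=F_2^*(z^*),\qquad c_1^*=-g_2^*(z^*)/g_1^*(z^*),\qquad c_2^*=1.$$

In Steps 2 and 3 we fix $p$. Each remainder $o(b^k)$ in the resulting bias and variance formulas is also $O(b^k)$ uniformly in $p$. It can therefore be integrated against $\nu$ by dominated convergence.

*Step 2: bias.* Integrate $f_j$ along each line between $\boldsymbol x(\boldsymbol u,s)$ and $\boldsymbol x_{\mathbf H}(\boldsymbol u,s)$. By Eqs. (A.1)–(A.2) and dominated convergence, uniformly in $s\in J$,

$$F_{j,\mathbf H}(s)-F_j(s)=-\tfrac12\int\operatorname{tr}(\mathbf H\mathsf D^2S)\,d\mu_{j,s}+o(b^2).$$

The matrix $\int\mathsf D^2S\,d\mu_{j,s}$ is continuous in $s$. Averaging at $s=z^*-hU$ gives

$$F_j^*(z^*)-F_j(z)=g_j\cdot(z^*-z)+\tfrac12h^2g_j'-\tfrac12\int\operatorname{tr}(\mathbf H\mathsf D^2S)\,d\mu_{j,z}+o(b^2).$$

For all three targets, $\Psi^*-\Psi=\sum_jc_j\{F_j^*(z^*)-F_j(z)\}$ and $\gamma\cdot(z^*-z)=0$. Hence

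$$\Psi^*-\Psi=\tfrac12\{h^2\alpha-\operatorname{tr}(\mathbf H\mathbf B)\}+o(b^2). \tag{A.10}$$

*Step 3: variance.* Write $\boldsymbol x=\boldsymbol x(\boldsymbol u,z)$ and $w_j=w_j(\boldsymbol u,z)$, and put

$$\tilde{\boldsymbol x}=\boldsymbol x_{\mathbf H}(\boldsymbol u,z^*-hU)+\mathbf H^{1/2}\boldsymbol W,\qquad \tilde w_j=w_{j,\mathbf H}(\boldsymbol u,z^*-hU),$$

$$\pi(\boldsymbol y)=\mathbb E_*1\{S_{\mathbf H}(\boldsymbol y)\le z^*-hU\},\qquad \varphi_j(\boldsymbol y)=\mathbb E_*\int1\{\boldsymbol y>\tilde{\boldsymbol x}\}\tilde w_j\,d\boldsymbol u.$$

With $\varphi=c_1^*\varphi_1+c_2^*\varphi_2$,

$$\operatorname{Var}\Lambda=n_1^{-1}\operatorname{Var}_{P_1}(c_1^*\pi-\varphi)+n_2^{-1}(c_2^*)^2\operatorname{Var}_{P_2}\pi.$$

We have $P_j\pi=F_j+O(b^2)$ and $P_j\pi^2=\mathbb E_*F_{j,\mathbf H}(z^*-h\max(U,U'))$. Since $\mathbb E_*\max(U,U')\to\kappa$,

$$\operatorname{Var}_{P_j}\pi=F_j(1-F_j)-\kappa hg_j+o(b). \tag{A.11}$$

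For fixed values of $\boldsymbol u,U,\boldsymbol W$, Lemma 1 gives

$$\tilde{\boldsymbol x}=\boldsymbol x+hU\mathbf 1/\sigma(\boldsymbol x)+\mathbf H^{1/2}\boldsymbol W+o(b),\qquad \tilde w_j=w_j-hU\partial_sw_j+o(b).$$

It also gives the dominating bounds

$$\|\tilde{\boldsymbol x}-\boldsymbol x\|\le Cb(1+|U|+\|\boldsymbol W\|),\qquad |\tilde w_j-w_j|\le Cb(1+|U|)q,\qquad \tilde w_j\le Cq.$$

The first order terms have mean zero. By dominated convergence,

$$g_j^*(z^*)=\mathbb E_*\!\int\tilde w_j\,d\boldsymbol u=g_j+o(b),\qquad P_1\varphi_j=\mathbb E_*\!\int S(\tilde{\boldsymbol x})\tilde w_j\,d\boldsymbol u=zg_j+o(b). \tag{A.12}$$

In particular, $c_j^*=c_j+o(b)$.

Next, with primes referring to $\boldsymbol u'$ and to independent auxiliary variables,

$$P_1(\varphi_i\varphi_j)=\mathbb E_*\iint S(\tilde{\boldsymbol x}\vee\tilde{\boldsymbol x}')\,\tilde w_i\tilde w_j'\,d\boldsymbol u\,d\boldsymbol u'.$$

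Here we use $d\ge2$. For any $l$ and $t$, the set $\{\boldsymbol y:y_l=t,\ S(\boldsymbol y)=z\}$ meets each line parallel to another coordinate axis at most once. It is therefore null in the hyperplane $\{y_l=t\}$. Projection along $\mathbf 1$ shows that $\{\boldsymbol u:x_l(\boldsymbol u,z)=t\}$ is null.

Thus, for almost every $(\boldsymbol u,\boldsymbol u')$, the points $\boldsymbol x$ and $\boldsymbol x'$ differ in every coordinate. The Lipschitz function $(\boldsymbol x,\boldsymbol x')\mapsto S(\boldsymbol x\vee\boldsymbol x')$ is differentiable at such pairs. The first order terms again have mean zero, so dominated convergence and Eq. (A.12) yield

$$\operatorname{Var}_{P_1}\varphi=\Gamma+o(b). \tag{A.13}$$

For the covariance, put $\beta=Cb(1+|U|+|U'|+\|\boldsymbol W\|)$ with $C$ large. Then

$$0\le P_1\{(1-\pi)\varphi_j\}\le C\,\mathbb E_*\int P_1(N_\beta)\,q\,d\boldsymbol u,\qquad N_\beta=\{\boldsymbol y>\boldsymbol x-\beta\mathbf 1:\ S(\boldsymbol y)>z-\beta\}.$$

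If $\boldsymbol y\in N_\beta$, then $\boldsymbol y\vee\boldsymbol x\le\boldsymbol y+\beta\mathbf 1$. Hence, for every $k$,

$$S(\boldsymbol x+(y_k-x_k)_+\boldsymbol e_k)\ge S(\boldsymbol y\vee\boldsymbol x)\ge z-C\beta.$$

For small $\beta$, this confines the coordinate $y_l$ singled out in Eq. (A.3) to an interval of length $C\beta$. By strict monotonicity, it confines any other coordinate to an interval whose length tends to zero with $\beta$, for fixed $\boldsymbol x$.

The univariate and bivariate marginal densities are bounded. Thus $P_1(N_\beta)\le C\beta$ uniformly, and $P_1(N_\beta)=o(\beta)$ for fixed $\boldsymbol x$. It follows that $P_1\{(1-\pi)\varphi_j\}=o(b)$, and so

$$\operatorname{Cov}_{P_1}(\pi,\varphi)=\gamma z(1-F_1)+o(b). \tag{A.14}$$

*Step 4: conclusion.* By Eqs. (3), (A.9) and (A.10),

$$\big|\mathbb E(\hat\Psi-\Psi)^2-(\Psi^*-\Psi)^2-\operatorname{Var}\Lambda\big|\lesssim b^2n^{-7/8}+n^{-11/8}.$$

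This is $o(b^4+n^{-4/3})$, even after including the logarithmic factors. Insert Eqs. (A.10), (A.11), (A.13) and (A.14), integrate against $\nu$, and use $b/n\le b^4+n^{-4/3}$. □

**Proof of Theorem 3.** By (A5) and compactness of the unit sphere in $\Theta$, the quadratic part of $Q$ is at least $c\|\theta\|^2$ on $\Theta$. Hence $D_0$ is positive and attained.

If $C_0=0$, then $c_j^2g_j=0$ $\nu$-almost everywhere. Since $g_j'$ vanishes wherever the non-negative function $g_j$ does, we would have $\alpha=0$ $\nu$-almost everywhere. This contradicts (A5).

The quadratic lower bound absorbs the remainder in Eq. (5) outside a fixed compact set. So the infimum of the MISE is $V_n+n^{-4/3}\{\min Q+o(1)\}$. For fixed $v$,

$$\min_{\mathbf A\succeq0}Q(\mathbf A,v)=\tfrac14D_0v^2-C_0v^{1/2},$$

which is attained at $\mathbf A=v\mathbf A_0$. Minimising over $v$ gives $v^{3/2}=C_0/D_0$ and Eq. (6).

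Finally, by convexity, zero minimises the criterion defining $D_0$ exactly when $\operatorname{tr}(\mathbf A\int\alpha\mathbf B\,d\nu)\le0$ for every $\mathbf A\succeq0$. □

**Proof of Theorem 4.** *Step 1: the selector is close to a non-random sequence.* Define $\alpha^*$ and $\mathbf B^*$ as $\hat\alpha$ and $\hat{\mathbf B}$, with $\Psi^*$ in place of $\hat\Psi$. Define $C_0^*$ as $\hat C_0$, with $F_j$ in place of the unsmoothed $\hat F_j$. Let $Q^*$ be the resulting criterion.

By Eq. (A.10), $\alpha^*\to\alpha$ and $\mathbf B^*\to\mathbf B$ boundedly on $I$. Also $C_0^*\to C_0$. Thus the finitely many coefficients of $Q^*$ converge to those of $Q$.

Eq. (A.8) and the lower bound on $g_1^*$ imply that, w.h.p., the errors $\hat F_1^{-1}-(F_1^*)^{-1}$ and $\hat\Psi-\Psi^*$ are $\lesssim n^{-1/2}$ uniformly on $I$. This holds for each of the finitely many pilot bandwidths, including zero. Hence the coefficients of $\hat Q$ and $Q^*$ differ by $\lesssim a^{-2}n^{-1/2}=n^{-5/12}$ w.h.p.

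Let $\theta_n$ minimise $Q^*+\ell^{-1}\|\theta\|^2$ over $\Theta_n$. Then $\theta_n$, and w.h.p. $\hat\theta$, lie in a fixed bounded set. This is immediate if $M<\infty$. Under (A5), it follows because the quadratic parts of both criteria are at least $c\|\theta\|^2$ on $\Theta$ for large $n$.

Every point of $\Theta$ with $v+\operatorname{tr}\mathbf A\le M$ is a limit of points of $\Theta_n$. Locally uniform convergence of the criteria therefore shows that $Q(\theta_n)$ tends to the minimum in the theorem.

The penalised criteria are $2\ell^{-1}$-strongly convex. Their first order optimality conditions give, w.h.p.,

$$\|\hat\theta-\theta_n\|\le\tfrac12\ell\,\|\mathsf D(\hat Q-Q^*)(\hat\theta)\|\lesssim n^{-5/12}.$$

On $\Theta_n$, the scalar and matrix square roots are Lipschitz with constant $O(\ell^{1/2})$. With $(\mathbf H,h^2)=n^{-2/3}\theta_n$, we obtain

$$\|\hat{\mathbf H}^{1/2}-\mathbf H^{1/2}\|+|\hat h-h|\lesssim n^{-3/4}\quad\text{w.h.p.} \tag{A.15}$$

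*Step 2: the linear representation is unchanged.* Mark the estimators that use $(\hat{\mathbf H},\hat h)$ by a dagger. All other quantities refer to $(\mathbf H,h)$. Since $\mathbb E\boldsymbol W=0$ and $\mathsf D^2S$ is bounded, w.h.p.

$$\|S_{\hat{\mathbf H}}-S_{\mathbf H}\|_\infty\le C(\|\hat{\mathbf H}^{1/2}\|+\|\mathbf H^{1/2}\|)\,\|\hat{\mathbf H}^{1/2}-\mathbf H^{1/2}\|\lesssim n^{-13/12}.$$

Apply the unsmoothed version of Eq. (A.4) at $\boldsymbol x+\hat{\mathbf H}^{1/2}\boldsymbol W$ and $\boldsymbol x+\mathbf H^{1/2}\boldsymbol W$, and average over $\boldsymbol W$. Together with the last display, this gives $\|\hat S^\dagger-\hat S\|_\infty\le\eta$ w.h.p., for a non-random $\eta\lesssim n^{-7/8}$.

Let $\xi=\hat h-h$ on the event in Eq. (A.15), and $\xi=0$ elsewhere. W.h.p., up to $O(n^{-10})$, the value $\hat F_j^\dagger(z+T)$ lies between the two values

$$\mathbb E_*\tilde F_j(z-hU+T-\xi U\pm\eta).$$

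The variables $T-\xi U\pm\eta$ are small, or regular, whenever $T$ is, uniformly in the truncated $U$. By Lemma 3, each bound has the form of the right side of Eq. (A.7), plus

$$-\xi\,\mathbb E_*\{Ug_{j,\mathbf H}(z-hU)\}\pm\eta g_j^*(z)=O(h|\xi|+\eta).$$

This term is negligible. So Eq. (A.7) holds for $\hat F_j^\dagger$, with the same $F_j^*$, $g_j^*$ and $\Lambda_j$. The same sandwich preserves Eq. (A.8).

Step 1 of the proof of Theorem 2 used only these two equations and the fact that $\hat F_1$ is a distribution function. Hence Eq. (A.9) holds for $\hat\Psi^\dagger$, with the same $\Psi^*$ and $\Lambda$. Steps 2–4 of that proof give the risk $V_n+n^{-4/3}\{Q(\theta_n)+o(1)\}$, as required.

If $C_0>0$, then $Q(0,v)<0$ for small $v>0$. The last assertion follows from Theorem 3. □
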